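\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bX}{\mathbf{X}}

\begin{document}

\title{The Price of Minimum Distortion: Sharp Small-Step Rates for Lloyd-Max Quantized Learning on a Quadratic Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive quantizers for decentralized federated learning (DFL) are designed on the premise that less distortion in each round gives faster convergence. We show that this premise fails for the quantizer of least distortion, the Lloyd-Max (LM) quantizer. Let all nodes hold the same isotropic quadratic loss in dimension $d$, with exact gradients, a Gaussian initial error and a small step $\theta$. With $s$ levels, reducing the loss by a factor $e^{-u}$ takes $\Lambda(2u-\Lambda)/(16\theta(s-1))$ rounds, where $\Lambda=\min\{u,\ln d\}$. This holds up to a factor that tends to one as $d\to\infty$ and $\theta\to0$, for $2\le s\ll\Lambda$ and $\ln\ln d\ll u\le d^{o(1)}$. A uniform quantizer with the same number of levels needs only $O(u/\theta)$ rounds. The cause is that LM quantization drives its input toward its own worst case. On the same problem we find, to leading order, the least number of bits over all ascending schedules for the number of levels. It is attained by levels that grow with the logarithm of the inverse loss, while the known inverse-square-root rule loses an unbounded factor. Finally, for full steps and a Gaussian source, we prove that repeated LM quantization of the residual with a fixed number of levels does not converge at any exponential rate.
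\end{abstract}

\begin{IEEEkeywords}
Decentralized federated learning, doubly-adaptive quantization, Lloyd-Max quantizer, lower bounds.
\end{IEEEkeywords}

\section{Introduction}

In decentralized federated learning (DFL), every node sends a model update to its neighbors in every round, and these updates are quantized to save bandwidth. The designer has to decide where the quantization levels lie and how many to use in each round.

The placement of levels has been improved by lowering the distortion of a single message. QSGD uses uniform levels \cite{qsgd}, and natural compression uses geometric ones \cite{natural}. The methods in \cite{alq,quiver} fit the levels of an unbiased quantizer to the data. Chen, Liu, Chen and Wang \cite{chen} took this approach to its end. Their LM-DFL fits a Lloyd-Max (LM) quantizer \cite{max,lloyd} to every update, so as to minimize the distortion for the given number of levels.

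The number of levels has been chosen by minimizing upper bounds on the training error \cite{adaquant,dqsgd,chen}. In \cite{adaquant,chen} this gives a number of levels proportional to the inverse square root of the loss. Combined with LM levels, the rule is called doubly-adaptive DFL.

On the theoretical side, gradient descent with a compressor that retains a fraction $\gamma$ of the energy is slowed by a factor $O(1/\gamma)$ \cite{biased}. The matching lower bounds in \cite{huang,thomsen} choose the compressor adversarially from a class. The converse in \cite{lin} covers all quantizers of a given rate, so it does not separate one from another. For the LM quantizer, $\gamma$ is bounded away from zero on Gaussian vectors and is small only on very heavy-tailed ones. One would therefore expect its worst case to be irrelevant.

A related question arises in multistage quantization \cite{juang}, where each stage encodes the error left by the previous ones. It has long been observed that stage-by-stage designs degrade when there are many stages \cite{barnes}. Geometric decay is obtained when the residual is taken to be Gaussian again at each stage, as in \cite{roy}.

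However, the input of a quantizer in a learning loop is shaped by its own earlier outputs. To our knowledge, no previous analysis determines the effect of this feedback on the LM quantizer. We determine it on the most favorable learning problem, a common isotropic quadratic loss without noise. Write $e^{-u}$ for the target reduction of the loss, and let $\Lambda=\min\{u,\ln d\}$. For a Gaussian initial error, a small step $\theta$ and $\ln\ln d\ll u\le d^{o(1)}$, we obtain the first two results below. The third concerns full steps.

\begin{itemize}
\item \textbf{Sharp convergence rate of LM-DFL:} For $2\le s\ll\Lambda$ levels, the number of rounds is $\Lambda(2u-\Lambda)/(16\theta(s-1))$ to leading order. The loss first decays as a stretched exponential. It then decays at the rate given by the \emph{worst} input of the quantizer. A uniform quantizer, which never has smaller distortion, is faster by a factor of order $\Lambda/s$.

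\item \textbf{Optimal ascending number of levels:} Over all nondecreasing schedules, the least number of bits per coordinate is $(u/2\theta)\log_2\Lambda$ to leading order. We give a schedule that attains it without knowing the target. The rule of \cite{adaquant,chen} needs $\Omega(u\Lambda/\theta)$ bits.

\item \textbf{No exponential rate in closed loop:} If a Gaussian source is refined by $K$ stages of LM quantization with a fixed number of levels, its mean squared error is at least $\exp(-O(K/\ln K))$.
\end{itemize}

The main tool is a logarithmic energy of the spacings between the sorted magnitudes of the error. Reducing the loss forces this energy to fall on about $\Lambda$ scales at once. Each threshold of an optimal quantizer can lower it by only about $4\theta$ per round.

Section II gives the system model, and Section III proves three properties of the LM quantizer. Section IV contains the convergence rate and Section V the optimal schedule. Section VI treats full steps and discusses the scope of the results. Section VII concludes.

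\subsection{Notations}
The symbols $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ denote the $l_2$, $l_1$ and maximum norms, and $|E|$ is the Lebesgue measure of a set $E$. Positive constants $c,C$ may change from line to line. They, and the constants in $O(\cdot)$, are absolute except in Theorem~\ref{th:loop} and its proof, where they depend on $s$.

\section{System Model}

\subsection{Learning Problem}
There are $N$ nodes with local losses $F_1,\dots,F_N$ on $\mathbb{R}^d$, $d\ge3$, and the goal is to minimize their average $F$. The topology is described by a doubly stochastic matrix $\mathbf{C}$, on which we place no further condition. We study the \emph{test problem}
\begin{equation}\label{eq:test}
F_1(\bx)=\dots=F_N(\bx)=\tfrac12\|\bx-\bx^*\|^2 .
\end{equation}
Gradients are exact, and all nodes start from the same model $\bx_0\ne\bx^*$. Noise, heterogeneity and ill-conditioning are all absent, so any slowdown is due to the quantizer.

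\subsection{Learning Strategy}
In round $k$, each node makes $\tau$ gradient steps with learning rate $\eta\in(0,1)$. This turns the matrix $\bX_k$ of local models into $\bX_{k,\tau}$. The nodes then exchange quantized updates and average:
\begin{equation}\label{eq:lmdfl}
\bX_{k+1}=\big[\bX_k+Q_{s_k}(\bX_{k,\tau}-\bX_k)\big]\mathbf{C}.
\end{equation}
Here $Q_s$ is the LM quantizer with $s$ levels, applied to each column. This is the LM-DFL recursion \cite[Eq.~(20)]{chen}. Algorithm 2 of \cite{chen} replaces the first $\bX_k$ by a running estimate. No estimate is needed on the test problem, because all nodes keep the same model $\bx_k$.

Let $\be_k=\bx_k-\bx^*$, and define the step $\theta=1-(1-\eta)^\tau$. Then \eqref{eq:lmdfl} becomes
\begin{equation}\label{eq:rec}
\be_{k+1}=\be_k+Q_{s_k}(-\theta\be_k).
\end{equation}
We measure progress by
\[
u_k=\ln\frac{F(\bx_0)}{F(\bx_k)},\qquad K(u)=\min\{k:u_k\ge u\},\qquad \Lambda=\min\{u,\ln d\}.
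\]
Without quantization, $K(u)$ is about $u/(2\theta)$ for small $\theta$.

\section{LM Quantizer}

\subsection{Definition}
As in \cite{chen}, the quantizer keeps the signs and quantizes the magnitudes. Thus $Q_s(\bv)_i=\mathrm{sign}(v_i)q_i$ with $\mathrm{sign}(0)=1$, where $(q_i)$ minimizes $\sum_i(|v_i|-q_i)^2$ among vectors with at most $s$ distinct values. We take a global minimizer, which can be computed by dynamic programming \cite{wu}. All nodes break ties by the same arbitrary rule.

The values taken are the \emph{levels} $\ell_1<\ell_2<\cdots$. Each magnitude is assigned to a nearest level, and each level is the mean of its cell. Hence $\langle\bv,Q_s(\bv)\rangle=\|Q_s(\bv)\|^2$. The \emph{retained energy}
\[
\gamma_s(\bv)=\frac{\|Q_s(\bv)\|^2}{\|\bv\|^2}=1-\frac{\|\bv-Q_s(\bv)\|^2}{\|\bv\|^2}
\]
is one minus the normalized distortion.

Optimal levels scale with the input. So \eqref{eq:rec} replaces each magnitude $a$ of $\be_k$ by $|a-\theta q(a)|$, where $q(a)$ is its level in an optimal quantizer of $\be_k$. With $\gamma_k=\gamma_{s_k}(\be_k)$, this gives
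\begin{equation}\label{eq:step}
u_{k+1}-u_k=-\ln\big(1-\theta(2-\theta)\gamma_k\big)\le-2\ln(1-\theta).
\end{equation}

\subsection{Distortion on Arbitrary Inputs}
The first lemma compares the LM quantizer with geometric levels, as in \cite{natural}, using the standard device of a random offset.

\begin{lemma}[\textbf{Retained Energy}]\label{lem:energy}
Let $\bv\ne\mathbf{0}$, $r=s-1\ge1$ and $0<w<1$. Put $\rho=\|\bv\|_\infty\|\bv\|_1/\|\bv\|^2\in[1,\sqrt d]$. Then
\[
\frac1{\gamma_s(\bv)}\le\frac1{1-w}\Big(1+\frac{\ln(6r\rho/w)}{2r}\Big).
\]
\end{lemma}
\begin{proof}
Let $M=\|\bv\|_\infty$ and $h=\ln(6r\rho/w)/r\ge1/r$. Use the levels $0$ and $2Me^{-(j+\xi)h}$ for $0\le j<r$, with $\xi$ uniform on $[0,1]$. Put $\alpha=2/(1+e^h)$ and $\alpha'=\alpha e^h$, so that $\alpha+\alpha'=2$ and $\alpha'-\alpha=2\tanh(h/2)$.

For a magnitude $a>0$, the interval $[\alpha a,\alpha'a)$ contains at most one level $\ell$. Round $a$ to it if it exists, and to $0$ otherwise. Rounding to $\ell$ instead of $0$ lowers the squared error by $2a\ell-\ell^2$. The expected saving is therefore
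\[
\frac1h\int_{\alpha a}^{\alpha'a}(2a-\ell)\,\mathbf{1}\{\ell\ge2Me^{-rh}\}\,d\ell\ \ge\ \frac2h\big[a^2\tanh(h/2)-2aMe^{-rh}\big].
\]
Summing over the coordinates gives $\gamma_s(\bv)\ge\frac2h[\tanh(h/2)-w/(3r)]$. Since $\tanh x\ge x/(1+x)$, we have $\tanh(h/2)\ge1/(3r)$. Thus $\gamma_s(\bv)\ge(1-w)\frac2h\tanh(h/2)\ge(1-w)/(1+h/2)$.
\end{proof}

\subsection{Consequences of Optimality}
Sort the magnitudes as $a_1\ge\dots\ge a_d$. Define the quantile function and the \emph{profile} by
\[
V(p)=a_{\lceil pd\rceil}\quad(0<p\le1),\qquad H(z)=V(e^{-z})\quad(z\ge0).
\]
The profile is nondecreasing. Viewed as a function of $p$, the quantizer $q$ is a best $L^2(0,1)$ approximation of $V$ among \emph{all} functions with at most $s$ values. Indeed, for given values, nearest-value rounding is best, and it is a quantizer of the vector. We may therefore move arbitrary fractions of mass between cells when testing optimality.

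Two consecutive levels $\ell_-<\ell_+$ define a \emph{threshold}. It has position $b=(\ell_-+\ell_+)/2$ and \emph{jump} $g=\ell_+-\ell_-$. Its \emph{log-rank} is the number $\zeta$ such that a fraction $e^{-\zeta}$ of the coordinates have level at least $\ell_+$. Put
\[
U_+(x)=H(\zeta+x)-b,\qquad U_-(x)=b-H(\zeta-x).
\]
Both functions are nonnegative and nondecreasing for $x>0$, with $x\le\zeta$ in the case of $U_-$.

The next lemma says that magnitudes cannot crowd around a threshold. It applies Hartigan's exchange test for $k$-means, studied in \cite{telgarsky}, to blocks of points.

\begin{lemma}[\textbf{Margin at a Threshold}]\label{lem:margin}
For $0<x\le1/10$, and $x\le\zeta$ in the case of $U_-$,
\begin{equation}\label{eq:margin}
\int_0^xU_\pm(y)\,dy\ge e^{-2x}\frac{gx^2}8,\qquad U_\pm(x)>\frac{gx}{10}.
\end{equation}
In particular, no magnitude lies exactly at a threshold.
\end{lemma}
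\begin{proof}
Let $p=e^{-\zeta}$, and let $m_+\le p$ and $m_-$ be the masses of the two cells. Take $t=p(1-e^{-x})$, and let $\xi$ be the mean of $V-b$ on $(p-t,p]$. If $t\ge m_+$, then $\xi\ge g/2$. Otherwise, move this block to the lower cell and recompute both means. The error changes by
\[
t\Big[\frac{m_-}{m_-+t}\Big(\frac g2+\xi\Big)^2-\frac{m_+}{m_+-t}\Big(\frac g2-\xi\Big)^2\Big]\ge0 .
\]
Since $m_+/(m_+-t)\ge e^x$, in both cases $g/2+\xi\ge e^{x/2}(g/2-\xi)$.

For $U_-$, take $t=p(e^x-1)$ and let $\xi$ be the mean of $b-V$ on $(p,p+t]$. The same computation with $m_+$ and $m_-$ exchanged, together with $m_+/(m_++t)\le e^{-x}$, gives the same inequality.

Hence $\xi\ge\frac g2\tanh\frac x4\ge e^{-x}gx/8$. Now $\xi$ is the average of $U_\pm$ on $[0,x]$ with weight $e^{\mp y}$, so it is at most $e^x$ times the unweighted average. This proves the first bound. The second follows by monotonicity, since $e^{-1/5}/8>1/10$.
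\end{proof}

\begin{lemma}[\textbf{No Level Is Wasted}]\label{lem:waste}
Consider a threshold with jump $g$ whose upper cell has mass $m$. Then
\begin{equation}\label{eq:weak}
\big|\{|V-q|\ge y\}\big|\le\frac{2smg^2}{y^2}\qquad\text{for all }y>0.
\end{equation}
This also holds for an optimal quantizer of any law with a finite second moment. For a vector in $\mathbb{R}^d$, it implies $\int_0^1(V-q)^2\le2s(1+\ln d)\,mg^2$.
\end{lemma}
\begin{proof}
Let $E$ be the part of one cell where $V-q\ge y$, or the part where $V-q\le-y$. Give $E$ its own mean as a new level, which saves at least $|E|y^2$. Send what remains of the upper cell of the threshold to $\ell_-$. This costs at most the integral of $2g(V-b)\ge0$ over that whole cell, which is $mg^2$. At most $s$ values are used, so $|E|y^2\le mg^2$. There are at most $2s$ such sets, which proves \eqref{eq:weak}. The $i$-th largest squared error is then at most $2smg^2d/i$, and we average over $i$.
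\end{proof}

\section{Performance of LM-DFL}

\subsection{Preliminaries}
One small parameter $w$ controls all error terms. Let $w_0\le1/200$ be a sufficiently small absolute constant.

\begin{assumption}\label{ass}
We have $0<w\le w_0$ and $\beta\ge\max\{1,\ln\ln d\}$. After scaling so that $\|\be_0\|^2=d$, the following conditions hold:\\
\textup{1)} The step satisfies $\theta\le w^3$.\\
\textup{2)} The initial error satisfies $\|\be_0\|_\infty\le e^\beta$.\\
\textup{3)} Its profile satisfies $H_0(z+w^2)-H_0(z)\ge e^{-\beta}$ for $1\le z\le\ln d-\beta$.
\end{assumption}

\begin{definition}[\textbf{Admissible Target}]
A target $u\ge1$ is admissible if $\beta+\ln u\le w\Lambda$.
\end{definition}

\begin{lemma}[\textbf{Random Initial Error}]\label{lem:gauss}
Fix $w$. If $\be_0$ has i.i.d.\ centered Gaussian or Laplace entries, then conditions 2 and 3 hold with $\beta=2\ln\ln d$, with probability tending to one as $d\to\infty$.
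\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

For such data and large $d$, every target with $\ln\ln d\ll u\le d^{o(1)}$ is admissible. The statements below are deterministic once Assumption~\ref{ass} holds.

\subsection{Convergence of LM-DFL}
We begin with a lower bound for all ascending schedules, including those that depend on the trajectory.

\begin{theorem}[\textbf{Lower Bound on Rounds}]\label{th:lower}
Consider the test problem under Assumption~\ref{ass}. Suppose that $2\le s_0\le s_1\le\dots\le s_{K-1}\le S$ and $u_K\ge u\ge1$. Then
\[
(16+Cw)\,\theta(S-1)K\ \ge\ \Lambda(2u-\Lambda)-Cu\big[\beta+\ln S+\ln(\theta K+1)\big].
\]
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

For a fixed number of levels, this bound meets the guarantee of Lemma~\ref{lem:energy}, including the constant.

\begin{theorem}[\textbf{Sharp Rate of LM-DFL}]\label{th:rate}
Consider the test problem under Assumption~\ref{ass}. Let $u$ be admissible and let $s_k=s$ with $2\le s\le w\Lambda$. Then
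\begin{equation}\label{eq:rate}
K(u)=\big(1+O(w)\big)\,\frac{\Lambda(2u-\Lambda)}{16\,\theta\,(s-1)} .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

\begin{remark}[\textbf{Two Phases}]
Solving \eqref{eq:rate} for $u$, with $K=K(u)$, gives
\[
u=\big(4+O(w)\big)\sqrt{(s-1)\theta K}\quad\text{if }u\le\ln d,\qquad
u=\big(8+O(w)\big)\frac{(s-1)\theta K}{\ln d}\quad\text{if }u\ge\frac{\ln d}w .
\]
So LM-DFL with a fixed number of levels has no linear rate that is independent of the dimension.
\end{remark}

\begin{remark}[\textbf{The Worst Case Becomes Typical}]
Let $u\ge(\ln d)/w$ in Theorem~\ref{th:rate}. By \eqref{eq:step}, the average of $\gamma_k$ over the run is $(4+O(w))(s-1)/\ln d$. By Lemma~\ref{lem:energy}, every nonzero vector has $\gamma_s\ge(4-O(w))(s-1)/\ln d$. Thus, from a Gaussian start, the quantizer retains on average as little energy as on its worst input, to leading order. Distortion measured on Gaussian vectors does not predict its behavior in the loop.
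\end{remark}

\begin{remark}[\textbf{Comparison with a Uniform Quantizer}]\label{rem:uniform}
Let $M=\|\be_k\|_\infty$, and use the $s$ levels $(2j-1)M/(2s)$, $1\le j\le s$, in place of the LM levels. On every input, this quantizer has at least the LM distortion. However,
\[
|a-\theta q(a)|\le(1-\theta)a+\theta|a-q(a)|\le\Big(1-\theta+\frac\theta{2s}\Big)M .
\]
It therefore reaches the target within $1+(u+2\beta)/\theta$ rounds. In the setting of Theorem~\ref{th:rate}, this is faster by a factor of order $\Lambda/s$.
\end{remark}

On ill-conditioned function classes the small-step condition holds automatically, and we obtain the worst-case complexity.

\begin{corollary}[\textbf{Strongly Convex Losses}]\label{cor}
There is $c>0$ such that the following holds for large $d$. Let $0<\mu/L\le c$, $\tau=1$, $0<\eta\le1/L$, $2\le s\le c\ln d$ and $\ln d\le u\le d^{c}$. Let the nodes share an initial model and an $L$-smooth, $\mu$-strongly convex loss with exact gradients. In the worst case, \eqref{eq:lmdfl} with $s$ levels needs $\Theta\big(u\ln d/(\eta\mu s)\big)$ rounds to reduce the optimality gap by the factor $e^{-u}$.
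\end{corollary}
\begin{proof}
By smoothness, a round lowers $F$ by at least $\frac\eta2\|Q_s(\nabla F)\|^2\ge\eta\mu\gamma_s(\nabla F)(F-\min F)$. Lemma~\ref{lem:energy} gives $1/\gamma_s\le C(\ln d)/s$, which proves the upper bound. For the lower bound, take $F=\frac\mu2\|\bx-\bx^*\|^2$. This gives \eqref{eq:rec} with $\theta=\eta\mu\le c$. Apply Lemma~\ref{lem:gauss} and Theorem~\ref{th:rate} with $w=w_0$.
\end{proof}

\section{Doubly-Adaptive DFL}
Theorem~\ref{th:rate} gives a reason for the number of levels to ascend: it has to keep up with $\Lambda$. We now find the best ascending schedule. Following \cite{chen}, a round costs $1+\lceil\log_2s_k\rceil$ bits per coordinate, and we neglect the side information that describes the levels. The total cost per coordinate and link is
\[
B(u)=\sum_{k<K(u)}\big(1+\lceil\log_2s_k\rceil\big).
\]

\begin{theorem}[\textbf{Optimal Ascending Schedule}]\label{th:bits}
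Consider the test problem under Assumption~\ref{ass}. There is $\Lambda_0(w)$ such that the following holds for every admissible $u$ with $\Lambda\ge\Lambda_0(w)$.
\begin{enumerate}
\item Every nondecreasing schedule with $s_0\ge2$ has $B(u)\ge(1-Cw)\frac u{2\theta}\log_2\Lambda$.
\item The schedule
\begin{equation}\label{eq:schedule}
s_k=1+\big\lceil w^{-2}\big(\beta+\min\{u_k,\ln d\}\big)\big\rceil
\end{equation}
has $K(u)\le(1+Cw)\frac u{2\theta}$ and $B(u)\le(1+Cw)\frac u{2\theta}\log_2\Lambda$.
\item The schedule $s_k=\min\{d,\lceil s_0\sqrt{F(\bx_0)/F(\bx_k)}\,\rceil\}$, with $2\le s_0\le d$, has $B(u)\ge cu\Lambda/\theta$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix D.
\end{proof}

Part 3 is the rule of \cite{adaquant,chen}, capped at the point where quantization becomes lossless. Up to a constant factor, it costs at least as much as using two levels throughout.

Schedule \eqref{eq:schedule} depends on the same loss ratio, but through its logarithm. A constant $s=\lceil\Lambda/w^2\rceil$ does equally well for one known target, whereas \eqref{eq:schedule} serves all targets covered by the theorem at once. By part 1, no ascending schedule matches the $O(u/\theta)$ bits of the two-level uniform quantizer in Remark~\ref{rem:uniform}.

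\section{Full Steps and Discussion}

\subsection{Closed-Loop Quantization}
In differential schemes such as \cite{choco}, a node quantizes the difference between its model and the copy held by its neighbors, and the full quantized difference is added to the copy. If the model is constant, this is \eqref{eq:rec} with $\theta=1$, that is, multistage quantization. We analyze it in the density model of \cite{chen}, in which the quantizer is fitted to the law of a coordinate.

\begin{theorem}[\textbf{No Exponential Rate}]\label{th:loop}
Let $X$ be standard Gaussian and $s\ge2$. Put $\hat X_0=0$ and
\[
\hat X_{k+1}=\hat X_k+\mathrm{sign}(X-\hat X_k)\,q_k(|X-\hat X_k|),
\]
where $q_k$ is any optimal $s$-level quantizer for the law of $|X-\hat X_k|$. There are $c,C>0$, depending only on $s$, such that for all $K\ge2$,
\[
e^{-CK/\ln K}\le\E(X-\hat X_K)^2\le Ce^{-c\sqrt K}.
\]
\end{theorem}
\begin{proof}
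See Appendix E.
\end{proof}

In contrast, $K$ stages of uniform refinement of $[-K,K]$ with the same number of levels have error at most $K^2(2s)^{-2K}+\E[X^2;|X|>K]$. With stage-by-stage optimal quantizers, the average gain in decibels per bit tends to zero.

\subsection{Scope of the Results}
The results describe large $d$, and we have not optimized $w_0$. The slowdown concerns low-bit quantization. When $s$ exceeds $\ln d$, as in the experiments of \cite{chen} with $s=50$ and $s=100$, Lemma~\ref{lem:energy} limits it to a constant factor. Our theorems are therefore consistent with those experiments.

The lower bounds use the globally optimal quantizer in fixed coordinates. They do not cover other fixed points of Lloyd's iteration, or schemes that apply a fresh random rotation before quantizing \cite{eden}. We make no claim about typical behavior under gradient noise or for other Hessians. Steps between $w_0^3$ and $1$ are not treated, and the two bounds of Theorem~\ref{th:loop} do not match.

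\section{Conclusion}
We have determined the small-step convergence rate of LM-DFL on a common isotropic quadratic loss. From a Gaussian start, the quantizer of least distortion comes to operate at its worst case, and with few levels it loses to a uniform quantizer by an unbounded factor. A number of levels that grows with the logarithm of the inverse loss restores the unquantized number of rounds. To leading order, it also minimizes the bits among ascending schedules. A quantizer for iterative learning should thus be judged by the inputs it creates for later rounds as well as by its present distortion.

\appendices

\section{Proof of Lemma \ref{lem:gauss}}
Let $Z$ be one entry, and define $x(z)$ by $\Pr(|Z|>x(z))=e^{-z}$. For a standard Gaussian, $x(z)\le\sqrt{2z}$, and the Mills ratio bound gives $x'(z)\ge1/(1+x(z))$. For a standard Laplace variable, $x(z)=z$. In both cases $x'(z)\ge c/\sqrt{\ln d}$ for $z\le\ln d$.

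Let $z_j$ range over the multiples of $w^2/8$ in $[0,\ln d-\beta+1]$. The number of magnitudes above $x(z_j)$ is binomial with mean $de^{-z_j}\ge(\ln d)^2/e$. By the Chernoff and union bounds, with probability tending to one all these counts are within a factor $e^{w^2/16}$ of their means. On this event the unscaled profile satisfies
\[
x(z-w^2/4)\le H(z)\le x(z+w^2/4)\qquad\text{for }1\le z\le\ln d-\beta+w^2 .
\]
Hence $H(z+w^2)-H(z)\ge cw^2/\sqrt{\ln d}$ in the range of condition 3. With probability tending to one, the largest magnitude is at most $2\ln d$ and $\|\be_0\|^2/d\in[1/2,3]$. Since $e^\beta=(\ln d)^2$, both conditions hold for large $d$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{th:lower}}

\subsection{Preliminaries of Proof}
Consider one round with at most $s$ levels, which changes the profile from $H$ to $H'$. A \emph{window} is an interval $[z,z+h]$ with $z\ge0$. Its \emph{spacing} is $\Delta=\Delta(z,h)=H(z+h)-H(z)$, and $\Delta'$ denotes its spacing after the round.

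A threshold is \emph{inner} for the window if $z<\zeta\le z+h$. It is \emph{outer} if it is the nearest threshold above $H(z+h)$ or the nearest below $H(z)$, and its position is within $\theta g$ of that value. Let $\mathcal{T}$ be the set of inner and outer thresholds.

\begin{lemma}\label{lem:window}
Let $h\le1/10$ and $\theta\le h/200$. Then
\begin{equation}\label{eq:window}
\Delta'\ge\Delta-\theta\sum_{\mathcal{T}}g-2\theta\ell_1\mathbf{1}\{H(z)<2\theta\ell_1\}.
\end{equation}
Every threshold in $\mathcal{T}$ has $g\le20\Delta/h$ and log-rank within $10\theta$ of the window. Moreover, $\sum_{\mathcal{T}}g\le51\Delta/h$.
\end{lemma}
\begin{proof}
Put $\varphi(a)=a-\theta q(a)$ and $\bar a=H(z+h)$. Let $a\ge\bar a$ be a magnitude. If no threshold lies between them, then $\varphi(a)\ge\varphi(\bar a)$. Otherwise, let $b_i<\dots<b_n$ be the thresholds between them. Since $b_{j+1}-b_j=(g_j+g_{j+1})/2\ge\theta g_{j+1}$,
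\[
\varphi(a)-\varphi(\bar a)\ge b_n-\bar a-\theta(g_i+\dots+g_n)\ge b_i-\bar a-\theta g_i .
\]
The right side is nonnegative unless $b_i$ is outer, and then it is at least $-\theta g_i$. So $H'(z+h)\ge\varphi(H(z+h))-\theta g^{\uparrow}$, where $g^\uparrow$ is the jump of the upper outer threshold, or $0$ if there is none.

Symmetrically, $\varphi(a)\le\varphi(H(z))+\theta g^\downarrow$ for all magnitudes $a\le H(z)$. In the lowest cell $\varphi\ge-\theta\ell_1$. In any other cell, with level $\ell$, we have $\varphi\ge(\frac12-\theta)\ell\ge\theta\ell_1$. The new magnitudes are the numbers $|\varphi(a)|$, so
\[
H'(z)\le\max\{\varphi(H(z))+\theta g^\downarrow,\ \theta\ell_1\}\le\varphi(H(z))+\theta g^\downarrow+2\theta\ell_1\mathbf{1}\{H(z)<2\theta\ell_1\}.
\]
Finally, $q(H(z+h))-q(H(z))$ is the sum of the inner jumps. This proves \eqref{eq:window}.

For an inner threshold, \eqref{eq:margin} gives $\Delta=U_+(z+h-\zeta)+U_-(\zeta-z)\ge gh/10$. For an outer one, $\Delta\ge U_\pm(h)-\theta g\ge gh/20$. Its log-rank is within $10\theta$ of the window, because $U_\pm(10\theta)>\theta g$. If the inner thresholds are $b_i<\dots<b_n$, their jumps sum to $b_n-b_i+(g_i+g_n)/2\le\Delta+10\Delta/h$. The at most two outer thresholds add at most $40\Delta/h$.
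\end{proof}

For $1\le z_0<z_1$, define the logarithmic energy
\[
\Psi=\frac1{w-w^2}\int_{w^2}^{w}\int_{z_0}^{z_1}\ln\Delta(z,h)\,dz\,dh .
\]

\begin{lemma}\label{lem:potential}
Let $\theta\le w^3$ and $H(z_0)\ge2\theta\ell_1$, and suppose that all spacings in $\Psi$ are positive. Then they remain positive after the round, and
\[
\Psi-\Psi'\le(4+Cw)\,\theta(s-1).
\]
\end{lemma}
\begin{proof}
Lemma~\ref{lem:window} applies to every window in $\Psi$, and the indicator in \eqref{eq:window} vanishes. Also $\theta\sum_{\mathcal{T}}g/\Delta\le51w$. Hence $\Delta'>0$ and
\[
\ln\Delta-\ln\Delta'\le(1+Cw)\,\theta\sum_{\mathcal{T}}\frac g\Delta .
\]
There are at most $s-1$ thresholds. It therefore suffices to show, for one threshold, that the integral of $g/\Delta$ over the windows whose set $\mathcal{T}$ contains it is at most $(4+Cw)w$.

For each $h$, the threshold is outer only for $z$ in a set of measure at most $20\theta$, and there $g/\Delta\le20/w^2$. These windows contribute at most $400\theta/w\le400w^2$.

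If the threshold is inner for some window, then $\zeta>1$. Use the variables $x=z+h-\zeta$ and $y=\zeta-z$, and enlarge the domain to the triangle $x,y>0$, $x+y\le w$. By the Cauchy-Schwarz inequality,
\[
\frac1\Delta=\frac1{U_+(x)+U_-(y)}\le\frac1{(x+y)^2}\Big(\frac{x^2}{U_+(x)}+\frac{y^2}{U_-(y)}\Big).
\]
Integrating out one variable in each term gives
\begin{equation}\label{eq:triangle}
\iint\frac{dx\,dy}\Delta\le\sum_\pm\int_0^wx\,f_\pm(x)\,dx,\qquad f_\pm(x)=\frac{1-x/w}{U_\pm(x)} .
\end{equation}
Let $\kappa=e^{-2w}g/4$. By \eqref{eq:margin}, $\int_0^t\kappa x\,dx\le\int_0^tU_\pm(x)\,dx$ for all $t\le w$. The function $f_\pm$ is nonnegative and nonincreasing, so it is a mixture of indicators of intervals $(0,t)$. Consequently,
\[
\kappa\int_0^wx\,f_\pm(x)\,dx\le\int_0^wU_\pm(x)f_\pm(x)\,dx=\frac w2 .
\]
By \eqref{eq:triangle}, the inner windows contribute at most $gw/\kappa=4e^{2w}w$.
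\end{proof}

It remains to verify the hypothesis $H(z_0)\ge2\theta\ell_1$. It says that the coordinates which change sign stay below the windows in use. Let $H_k$ be the profile of $\be_k$, and let $\ell_{1,k}$ be its lowest level. Set
\begin{equation}\label{eq:z0}
M=2\sqrt{S(1+\ln d)},\qquad \sqrt p=\frac{e^{-\beta}}{400M(\theta K+1)},\qquad z_0=\ln\frac1p+\frac1{10}.
\end{equation}

\begin{lemma}\label{lem:sign}
Under the hypotheses of Theorem~\ref{th:lower}, if $z_0\le\ln d-\beta$, then $H_k(z_0)\ge2\theta\ell_{1,k}$ for all $k<K$.
\end{lemma}
\begin{proof}
Let $R_k^2=\int_0^1(V-q)^2$ in round $k$, so that $R_0\le1$. We have
\[
\big||a-\theta q(a)|-(1-\theta)q(a)\big|\le|a-q(a)|,
\]
and $(1-\theta)q$ takes at most $s_k\le s_{k+1}$ values. Hence $R_k$ is nonincreasing for $k<K$.

Let $z=\ln(1/p)$. If $H_k(z)<2\theta\ell_{1,k}$, then $V-q\le-\ell_{1,k}/2$ on $(p,1]$. Since $\int_0^1(V-q)=0$ and $p\le1/2$, it follows that $\ell_{1,k}/4\le\int_0^p(V-q)\le\sqrt p\,R_k$. Thus
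\begin{equation}\label{eq:low}
H_k(z)<2\theta\ell_{1,k}\quad\Longrightarrow\quad2\theta\ell_{1,k}\le8\theta\sqrt p\,R_k .
\end{equation}

Let $G_k$ be the spacing of the window $[z,z_0]$, which has $h=1/10$. By condition 3, $G_0\ge e^{-\beta}\ge e^{-\beta}R_0$. If $\mathcal{T}$ is empty in round $k$, then \eqref{eq:window} and \eqref{eq:low} give
\[
G_{k+1}\ge G_k-8\theta\sqrt p\,R_k .
\]
Otherwise, take a threshold in $\mathcal{T}$ with jump $g_*$. Its upper cell has mass at most $e^{10\theta}p\le2p$, so Lemma~\ref{lem:waste} gives $g_*\ge R_k/(M\sqrt p)\ge400R_k$. Lemma~\ref{lem:window} gives $G_k-\theta\sum_{\mathcal{T}}g\ge G_k/2\ge g_*/400$. So in this case
\[
G_{k+1}\ge R_k-8\theta\sqrt p\,R_k .
\]

Given $k<K$, let $j$ be the last round before $k$ in which $\mathcal{T}$ is nonempty, or $j=0$ if there is none. The bounds above and \eqref{eq:z0} yield
\[
G_k\ge\big(e^{-\beta}-8\theta K\sqrt p\big)R_j\ge8\sqrt p\,R_k .
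\]
If $H_k(z_0)<2\theta\ell_{1,k}$, then \eqref{eq:low} applies and gives $H_k(z_0)<8\theta\sqrt p\,R_k\le G_k\le H_k(z_0)$. This is a contradiction.
\end{proof}

\subsection{Proof}
Take $z_0$ from \eqref{eq:z0} and $z_1=\Lambda-\beta$. Since $\beta\ge\max\{1,\ln\ln d\}$,
\[
z_0+\beta\le C\big[\beta+\ln S+\ln(\theta K+1)\big].
\]
If $z_0\ge z_1$, then $\Lambda(2u-\Lambda)\le2u(z_0+\beta)$ and the claim is trivial. Otherwise, condition 3 and Lemmas~\ref{lem:potential} and~\ref{lem:sign} give
\begin{equation}\label{eq:drop}
\Psi_0-\Psi_K\le(4+Cw)\,\theta(S-1)K .
\end{equation}

Initially every spacing in $\Psi$ is at least $e^{-\beta}$. After $K$ rounds, $e^{-z}H_K(z)^2\le\|\be_K\|^2/d\le e^{-u}$ for all $z$. So the spacing of $[z,z+h]$ is then at most $e^{(z+1-u)/2}$. Therefore
\[
\Psi_0-\Psi_K\ge\int_{z_0}^{z_1}\Big(\frac{u-z-1}2-\beta\Big)dz\ge\frac{\Lambda(2u-\Lambda)}4-\frac{(z_0+\beta)u}2-\Big(\beta+\frac12\Big)u .
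\]
Combining this with \eqref{eq:drop} proves the theorem. \hfill$\blacksquare$

\section{Proof of Theorem \ref{th:rate}}
Write $K=K(u)$ and $r=s-1$, and note that $u\Lambda\le\Lambda(2u-\Lambda)\le u^2$.

\emph{Upper bound.} No level exceeds the largest magnitude, so $\|\be_k\|_\infty$ is nonincreasing. The quantity $\rho$ of Lemma~\ref{lem:energy} in round $k$ thus satisfies
\begin{equation}\label{eq:rho}
\ln\rho_k\le\ln\frac{\sqrt d\,\|\be_k\|_\infty}{\|\be_k\|}\le\beta+\frac12\min\{u_k,\ln d\}.
\end{equation}
Hence $1/\gamma_k\le f(u_k)$ for the nondecreasing function
\[
f(x)=\frac1{1-w}\Big(1+\frac{\beta+\ln(6r/w)}{2r}+\frac{\min\{x,\ln d\}}{4r}\Big).
\]
By \eqref{eq:step}, $\theta(2-\theta)\le(u_{k+1}-u_k)f(u_k)$. In particular, $K$ is finite. Summing over $k\le K-2$ gives
\[
\theta(2-\theta)(K-1)\le\int_0^uf=\frac1{1-w}\Big(u+\frac{u[\beta+\ln(6r/w)]}{2r}+\frac{\Lambda(2u-\Lambda)}{8r}\Big).
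\]
We have $r\le w\Lambda$ and $\beta+\ln(6r/w)\le\beta+\ln(6u)\le3w\Lambda$. So the first two terms are $O(w)$ times the third, which gives the upper bound.

\emph{Lower bound.} If $\theta K\ge u^2$, there is nothing to prove. Otherwise $\beta+\ln s+\ln(\theta K+1)\le Cw\Lambda$, and Theorem~\ref{th:lower} with $S=s$ gives the claim. \hfill$\blacksquare$

\section{Proof of Theorem \ref{th:bits}}
\emph{Part 1.} Let $S=\Lambda^{1-w}$, and let $K'$ be the number of rounds $k<K(u)$ with $s_k\le S$. These rounds come first. Put $u'=C_1wu$, where $C_1$ is a large absolute constant and $w_0\le1/(2C_1)$. Then $\Lambda'=\min\{u',\ln d\}\ge C_1w\Lambda\ge1$.

Suppose that $u_{K'}<u'$. By \eqref{eq:step}, at least $(u-u')/(-2\ln(1-\theta))$ further rounds are needed. Each costs at least $(1-w)\log_2\Lambda$ bits, which proves the claim.

Suppose that $u_{K'}\ge u'$. If $\theta K'\ge u^2$, then $B(u)\ge K'\ge(u/\theta)\log_2\Lambda$. Otherwise, apply Theorem~\ref{th:lower} with target $u'$. Its error term is at most $Cu'w\Lambda$, which is at most $u'\Lambda'/2$ by the choice of $C_1$. Hence $17\theta SK'\ge u'\Lambda'/2\ge w^2u\Lambda/2$. For $\Lambda\ge\Lambda_0(w)$ we obtain
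\[
B(u)\ge K'\ge\frac{w^2\Lambda^w}{34}\cdot\frac u\theta\ge\frac u\theta\log_2\Lambda .
\]

\emph{Part 2.} Let $r=s_k-1\ge w^{-2}$. The bound \eqref{eq:rho} holds for every schedule, so
\[
\frac{\ln(6r\rho_k/w)}{2r}\le w^2+\frac{\ln(6r^2)}{2r}\le Cw .
\]
Lemma~\ref{lem:energy} gives $\gamma_k\ge1-Cw$, and \eqref{eq:step} gives the bound on $K(u)$. For $k<K(u)$ we have $s_k\le2+2\Lambda/w^2$. Each round therefore costs at most $(1+w)\log_2\Lambda$ bits when $\Lambda\ge\Lambda_0(w)$.

\emph{Part 3.} By \eqref{eq:step}, $u_k$ grows by at most $3\theta$ per round. So at least $u/(6\theta)-1$ rounds have $u/2\le u_k<u$. In each of them, $\log_2s_k\ge\min\{u/4,\ln d\}\ge\Lambda/4$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{th:loop}}
Constants in this appendix depend on $s$. Let $Y_k=|X-\hat X_k|$, $D_k=\E Y_k^2$ and $u_k=-\ln D_k$. Let $\mathcal{L}_k$ be the set of levels of $q_k$. Then $Y_k=T_k(Y_0)$, where
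\[
T_0(x)=x,\qquad T_{k+1}(x)=\mathrm{dist}(T_k(x),\mathcal{L}_k).
\]
Each $T_k$ is continuous and piecewise linear with slopes $\pm1$. So $Y_k$ has a density, and all $s$ levels are used.

Let $\lambda_k$ be the largest level and $m_k$ the probability of its cell. Put $P_k=\sum_{i<k}\lambda_i$. By induction, $T_k(x)=x-P_k$ for $x\ge P_k$. The lowest level satisfies $\ell_{1,k}\le\E Y_k\le\sqrt{D_k}\le1$, and hence $Y_k\le\max\{Y_0,1\}$.

\subsection{The Upper Bound}
By \eqref{eq:weak}, $\Pr(Y_{k+1}\ge y)\le2sm_k\lambda_k^2/y^2$. Split the integral $D_{k+1}=\int_0^\infty2y\Pr(Y_{k+1}>y)\,dy$ at $\sqrt{D_{k+1}}/2$ and at $C(1+u_{k+1})$. The first part is at most $D_{k+1}/4$. So is the last part, by the Gaussian tail of $Y_0$. The middle part is at most $Cm_k\lambda_k^2(1+u_{k+1})$. Therefore
\begin{equation}\label{eq:top}
m_k\lambda_k^2\ge\frac{cD_{k+1}}{1+u_{k+1}} .
\end{equation}
Since $D_k-D_{k+1}=\E q_k(Y_k)^2\ge m_k\lambda_k^2$, we get $u_{k+1}-u_k\ge c/(1+u_{k+1})$. So $(1+u_k)^2$ grows by at least $c$ in every round. This proves the upper bound, and it also gives $\sum_k\ell_{1,k}\le C$.

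\subsection{The Tail Is Not Removed Early}
We show that
\begin{equation}\label{eq:shift}
P_k\le\sqrt{2u_k}+C_1\qquad\text{for all }k.
\end{equation}
Let $h_k$ be the maximum of $T_k$ on $[0,P_k]$, so that $h_0=0$. On $[0,P_{k+1}]$, the map $T_k$ takes values in $[0,\max\{h_k,\lambda_k\}]$.

We first check that $h_k\le1$ and $\lambda_k\le2s$. Assume $h_k\le1$, and consider a threshold $b$ with jump $g$. If $b<h_k$, then $g/2\le b<1$. If $b\ge h_k$, then $\{Y_k>b\}=\{Y_0>P_k+b\}$. The mean excess of $Y_0$ over any point is at most $1$, so again $g/2\le1$. Together with $\ell_{1,k}\le1$, this gives $\lambda_k\le2s$ and $h_{k+1}\le1$.

Suppose that $h_k\le3\lambda_k/4$. Since $\lambda_k$ is the mean of its cell,
\[
\frac{m_k\lambda_k}4\le\E\Big(Y_k-\frac{3\lambda_k}4\Big)^+\le\E(Y_0-P_k)^+\le e^{-P_k^2/2}.
\]
With \eqref{eq:top} and $\lambda_k\le2s$, this gives $P_{k+1}\le\sqrt{2u_{k+1}}+C$.

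Suppose instead that $h_k>3\lambda_k/4$. Then
\[
h_{k+1}\le\max\{\ell_{1,k},\ \lambda_k/2,\ h_k-\lambda_k\}\le h_k-\lambda_k/4+\ell_{1,k}.
\]
Over any run of consecutive rounds of this second kind, $P_k$ therefore grows by at most $4+4\sum_k\ell_{1,k}\le C$. Since $u_k$ is nondecreasing, \eqref{eq:shift} follows.

\subsection{Counting Levels}
Let $u=u_K$. We may assume that $u$ is large and $K\le u^2$, since otherwise $u\le CK/\ln K$ already. It then suffices to prove $sK\ge cu\ln u$.

Fix $y\in[u/2,u]$ and put $A=\sqrt{2y}+C_1+1$. The set $I_k=T_k([0,A])$ is an interval, and we call its upper end $t_k$. It has three properties.
\begin{enumerate}
\item If $u_k\le y$, then $I_k\supseteq[0,1]$, by \eqref{eq:shift}.
\item If $u_k>y$, then $\min I_k\le\sqrt{2D_k}\le2e^{-u/4}$, because $\Pr(Y_0\le A)\ge1/2$.
\item With $t=\min\{t_k,1\}$, we have $T_k\ge t/2$ on a subinterval of $[0,A+1]$ of length $t/2$. Hence $D_k\ge t^3e^{-y-C_2\sqrt u}$ for a constant $C_2\ge1$.
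\end{enumerate}

Take $z$ with $C_2\sqrt u\le z\le u/20$ and $y+7z\le u$. Put $\bar t_k=\min\{t_k,e^{-z}\}$. Let $k_1$ be the last index with $u_{k_1}\le y$, so that $\bar t_{k_1}=e^{-z}$. Let $k_2$ be the first later index with $\bar t_{k_2}\le e^{-2z}$. By property 3, $k_2\le K$, and $y<u_k<y+7z$ for $k_1<k<k_2$. By properties 1 and 2, $I_k\supseteq[\bar t_k/2,\bar t_k]$ for $k_1\le k<k_2$.

Call a round \emph{$z$-active} if it has a level in the band $[e^{-3z},2e^{-z}]$. Let $k_1\le k<k_2$. The interval $[\bar t_k/2,\bar t_k]$ contains a point at distance at least $\bar t_k/(4s)$ from all $s$ levels, so $\bar t_{k+1}\ge\bar t_k/(4s)$. If the round is not $z$-active, the point $\bar t_k$ itself shows that $\bar t_{k+1}\ge(1-e^{-z})\bar t_k$. If $n$ of these rounds are $z$-active, it follows that
\[
z\le n\ln(4s)+2Ke^{-z}\le n\ln(4s)+1 .
\]
So at least $cz$ rounds with $y<u_k<y+7z$ are $z$-active.

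The range $[u/2,u]$ contains at least $u/(28z)$ disjoint intervals $(y,y+7z)$. Thus the first $K$ rounds place at least $cu$ levels in the band of $z$. Finally, let $z$ run over the powers of $4$ in $[C_2\sqrt u,u/20]$. There are at least $c\ln u$ of them, and their bands are disjoint. The total number of levels is $sK$, so $sK\ge cu\ln u$. \hfill$\blacksquare$

\end{document}
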